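# Sharp Bounds for Small-Sample Estimation with Orthonormal Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the failure probability of the Gudmundsson–Kenney–Laub estimator, which estimates the Frobenius norm of a matrix with $n$ columns from $k$ random orthonormal samples. Its authors conjectured that matrices of rank one are exactly the worst case. We prove this for every tolerance when $k\le n-14$, and for all $k$ and $n$ when the tolerance exceeds an explicit threshold. We also give bounds in terms of the stable rank that decay at the optimal rate in the tolerance.

**Key words.** small-sample estimation, Frobenius norm, random projection, beta distribution, stable rank

## 1. Introduction

In condition estimation and related problems, a matrix $B\in\mathbb R^{m\times n}$ is often accessible only through products $Bv$. Small-sample estimators recover the order of magnitude of $\|B\|_F$ from a few such products. Their reliability is measured by the probability of missing $\|B\|_F$ by more than a factor $\tau>1$.

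Gudmundsson, Kenney, and Laub [7] studied the estimator based on $k$ random orthonormal vectors, known as the GKL estimator. For matrices of rank one its failure probability is given by a beta distribution, and they conjectured that no matrix does worse. Gratton and Titley-Peloquin [6] confirmed this qualitatively. They bounded the failure probability of the Gaussian estimator independently of the rank, and showed that the two estimators are close when $k\ll n$. Their argument does not yield the conjectured inequality itself.

Here we analyze the GKL estimator directly. Our main result, Theorem 3.8, establishes the conjectured inequality for all $B$ and all $\tau>1$ when $k\le n-14$. It also covers all $k$ and $n$ when, for example, $\tau\ge5$. For a matrix of stable rank $\rho$, it gives a failure probability of order $\tau^{-k\rho}$, where the main bound of [6] is of order $\tau^{-k}$.

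## 2. The estimators and earlier bounds

Throughout, $B\ne0$, $1\le k<n$, and $\rho=\|B\|_F^2/\|B\|_2^2$.

**Definition 2.1.** *Let $Z$ be an $n\times k$ standard Gaussian matrix with thin QR factorization $Z=QR$. The Gaussian and GKL estimators are*
$$\psi_k(B)=\|BZ\|_F/\sqrt k,\qquad \eta_k(B)=\sqrt{n/k}\,\|BQ\|_F .$$
*The failure probability of the latter is*
$$\delta(B,\tau)=1-\operatorname{Prob}\{\|B\|_F/\tau\le\eta_k(B)\le\tau\|B\|_F\}.$$

Put $\mu=k/n$, $\alpha=k/2$, $\beta=(n-k)/2$, and $N=n/2$. Let $\mathcal I$ be the distribution function of the $\mathrm{Beta}(\alpha,\beta)$ law. If $B$ has rank one, then $\delta(B,\tau)$ equals
$$\delta_1(\tau)=\mathcal I(\mu/\tau^2)+1-\mathcal I(\mu\tau^2).$$
The bound proved in [7] is $\delta(B,\tau)\le\operatorname{rank}(B)\,\delta_1(\tau)$. The conjecture, as stated in [6, section 2], is
$$\delta(B,\tau)\le\delta_1(\tau).\tag{2.1}$$

Theorem 3.4 of [6] bounds the failure probability of $\psi_k$ by
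$$e^{-k\rho(\tau-1)^2/2}+\min\Big\{e^{-k\rho(1-\tau^{-2})^2/4},\ \operatorname{Prob}\{\chi^2_k\le k\rho/\tau^2\}\Big\}.\tag{2.2}$$
Much more is known about $\psi_k$. Cortinovis and Kressner [3] give Bernstein-type bounds. Extremal tail probabilities are studied in [11, 12], and Hallman [8] identifies the worst matrices of given stable rank sufficiently far out in the tails.

These results treat $\psi_k^2$ as a sum of independent gamma variables, and $\eta_k^2$ has no such structure. The comparison and concentration inequalities available for random subspaces [5, 13] do not give exact tail comparisons such as (2.1). Faster estimators exist when products with $B^T$ are also allowed [2], but we do not consider that setting.

Our bounds use the convex function
$$V(x)=\alpha\ln\frac\mu x+\beta\ln\frac{1-\mu}{1-x},\qquad V'(x)=\frac{N(x-\mu)}{x(1-x)},$$
with $V=+\infty$ outside $(0,1)$. It vanishes at $\mu$ and satisfies
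$$V(\mu t)\ge\alpha(t-1-\ln t)\quad(t>0),\qquad V(\mu t)\ge V(\mu/t)\quad(t\ge1).\tag{2.3}$$
The first inequality follows from $\ln y\le y-1$, and the second by differentiating in $\ln t$.

For $\kappa>0$ let $Y_\kappa\sim\mathrm{Beta}(\kappa\alpha,\kappa\beta)$, and write $Y=Y_1$. The mean of $Y_\kappa$ is $\mu$ and its variance is $\mu(1-\mu)/(\kappa N+1)$. For a normalizing constant $\gamma_\kappa$, its density $f_\kappa$ satisfies
$$f_\kappa(x)=\frac{\gamma_\kappa\,\kappa N}{x(1-x)}e^{-\kappa V(x)},\qquad \mathbb E\{Y_\kappa-\mu;\,Y_\kappa>x\}=\gamma_\kappa e^{-\kappa V(x)}.\tag{2.4}$$
Here $\mathbb E\{W;E\}$ means $\mathbb E\{W1_E\}$. We need two elementary facts about these laws.

**Proposition 2.2.** *(a) As $\kappa$ grows, $\sqrt\kappa\,\gamma_\kappa$ increases to $\sqrt{\mu(1-\mu)/(\pi n)}$.*

*(b) Let $J\subset(0,1)$ be an interval on one side of $\mu$, and let $x$ be its endpoint nearer to $\mu$. Then $\mathbb E\{V(Y_\kappa)\mid Y_\kappa\in J\}\le V(x)+1/\kappa$. If $x\neq\mu$, then also*
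$$\mathbb E\Big\{\frac{Y_\kappa-\mu}{x-\mu}\,\Big|\,Y_\kappa\in J\Big\}\le1+\frac1{\kappa V(x)}.$$

*Proof.* (a) Write $\ln\Gamma(z)=(z-\frac12)\ln z-z+\frac12\ln2\pi+L(z)$. Then
$$\sqrt\kappa\,\gamma_\kappa=\sqrt{\mu(1-\mu)/(\pi n)}\;e^{L(\kappa N)-L(\kappa\alpha)-L(\kappa\beta)}.$$
By Binet's second formula,
$$-zL'(z)=2\int_0^\infty\frac{y}{1+y^2}\,\frac{z\,dy}{e^{2\pi zy}-1},$$
which is positive and decreasing in $z$. The exponent therefore increases with $\kappa$, and it tends to $0$.

(b) The conditional density of $v=V(Y_\kappa)$ lives on an interval starting at $V(x)$. It is proportional to $e^{-\kappa v}/|y(v)-\mu|$, where $y$ is the inverse of $V$ on $J$. This is an exponential density times a nonincreasing function, so its mean is at most $V(x)+1/\kappa$. Finally, convexity gives $(y-\mu)/(x-\mu)\le V(y)/V(x)$ on $J$. ∎

## 3. Improved bounds for the GKL estimator

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $B^TB/\|B\|_F^2$, and let $P=QQ^T$. By rotational invariance we may take $B^TB$ to be diagonal. Then
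$$X:=\frac{\|BQ\|_F^2}{\|B\|_F^2}=\sum_i\lambda_iP_{ii},\qquad \delta(B,\tau)=\operatorname{Prob}\{X\notin[\mu/\tau^2,\mu\tau^2]\}.$$
Each $P_{ii}$ is distributed as $Y$, and $\sum_iP_{ii}=k$.

If all the $\lambda_i$ are equal, then $X=\mu$ and our theorems are trivial, so we exclude this case. Now $X$ is a nonconstant real-analytic function on the connected manifold of rank-$k$ orthogonal projections. Hence it has a density $f$.

### 3.1. Exponential bounds

For $1\le j<n$ define
$$c_j=\frac1j\sum_{i\le j}\lambda_i-\frac1{n-j}\sum_{i>j}\lambda_i .$$
Choose $s$ to maximize $c_s$, and put $\nu=1/c_s$. Since $c_s\le\min\{\lambda_1,1/s\}$,
$$\nu\ge\max\{\rho,s\}.\tag{3.1}$$
Let $g(x)=\mathbb E\{X-\mu;X>x\}=\mathbb E\{\mu-X;X<x\}$. The ratio $g/f$ is called the Stein kernel of $X$. Its use for density and tail estimates follows [9, 4]. We bound it by infinitesimal rotations, a device familiar from Stein's method [10].

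**Lemma 3.1.** *Let $0<\kappa\le\nu$. For all $x$ and every interval $I\ni\mu$,*
$$g(x)\le g(\mu)e^{-\kappa V(x)},\qquad \operatorname{Prob}\{X\in I\}\ge\frac{g(\mu)}{\gamma_\kappa}\operatorname{Prob}\{Y_\kappa\in I\}.\tag{3.2}$$
*In particular, $g(\mu)\le\gamma_\kappa$.*

*Proof.* Let $\phi$ be nondecreasing and $C^1$. Under a rotation in the $(i,j)$ plane, the derivatives of $P_{ij}$ and $X$ are $P_{jj}-P_{ii}$ and $2(\lambda_i-\lambda_j)P_{ij}$. The rotation leaves $\mathbb E\{P_{ij}\phi(X)\}$ unchanged. Therefore the numbers $v_i=\mathbb E\{(P_{ii}-\mu)\phi(X)\}$ satisfy
$$v_i-v_j=2(\lambda_i-\lambda_j)\,\mathbb E\{P_{ij}^2\phi'(X)\}.\tag{3.3}$$
Thus $v_1\ge\dots\ge v_n$, and also $\sum_iv_i=0$. Summation by parts gives
$$\mathbb E\{(X-\mu)\phi(X)\}=\sum_i\Big(\lambda_i-\frac1n\Big)v_i=\sum_{j<n}c_j\frac{j(n-j)}n(v_j-v_{j+1})\le\frac1{\nu n}\sum_{i<j}(v_i-v_j).$$
From $P^2=P$ and Jensen's inequality,
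$$\sum_{i<j}(\lambda_i-\lambda_j)P_{ij}^2\le\sum_i\lambda_i\sum_{j\ne i}P_{ij}^2=\sum_i\lambda_iP_{ii}(1-P_{ii})\le X(1-X).$$
Combining these with (3.3), we obtain
$$\mathbb E\{(X-\mu)\phi(X)\}\le\frac1{\kappa N}\mathbb E\{X(1-X)\phi'(X)\}.$$
The left side equals $\int g\phi'$. As $\phi'\ge0$ is arbitrary, $\kappa Ng\le x(1-x)f$ almost everywhere. Since $g'=-(x-\mu)f$, the function $ge^{\kappa V}$ is nondecreasing on $(0,\mu]$ and nonincreasing on $[\mu,1)$. This proves the first inequality.

Now put $\tilde f=g(\mu)f_\kappa/\gamma_\kappa$. For $x>\mu$,
$$\int_\mu^x(y-\mu)\big(f(y)-\tilde f(y)\big)\,dy=g(\mu)e^{-\kappa V(x)}-g(x)\ge0 .$$
On $y>\mu$, the function $1_{\{y\le b\}}/(y-\mu)$ is a positive mixture of the indicators $1_{\{y\le x\}}$. Hence $\int_\mu^bf\ge\int_\mu^b\tilde f$. The same argument applies to the left of $\mu$, which proves the second inequality. Taking $I=[0,1]$ gives the last claim. ∎

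**Theorem 3.2.** *For $x\in(0,1)$, let $J_x=(x,1)$ if $x>\mu$ and $J_x=(0,x)$ if $x<\mu$. Then*
$$\operatorname{Prob}\{X\in J_x\}\le\frac{\gamma_\rho e^{-\rho V(x)}}{|x-\mu|}\le\Big(1+\frac1{\rho V(x)}\Big)\operatorname{Prob}\{Y_\rho\in J_x\}.\tag{3.4}$$
*Moreover, for every $\tau>1$,*
$$\delta(B,\tau)\le e^{-\rho V(\mu/\tau^2)}\le\big(\tau^{-2}e^{1-\tau^{-2}}\big)^{k\rho/2}.\tag{3.5}$$

*Proof.* We have $|x-\mu|\operatorname{Prob}\{X\in J_x\}\le g(x)$. Thus (3.4) follows from Lemma 3.1 with $\kappa=\rho$, (2.4), and Proposition 2.2(b). For $\mu<b<1$,
$$\operatorname{Prob}\{\mu<X\le b\}\ge\frac{g(\mu)-g(b)}{b-\mu}\ge\big(e^{\rho V(b)}-1\big)\operatorname{Prob}\{X>b\}.$$
Therefore $\operatorname{Prob}\{X>b\}\le e^{-\rho V(b)}\operatorname{Prob}\{X>\mu\}$. Likewise $\operatorname{Prob}\{X<a\}\le e^{-\rho V(a)}\operatorname{Prob}\{X<\mu\}$ for $a<\mu$. Adding these and using (2.3) gives (3.5). ∎

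Since $y-1-\ln y\ge(1-y)^2/2$ on $(0,1]$, the two-sided bound (3.5) is smaller than the single term $e^{-k\rho(1-\tau^{-2})^2/4}$ in (2.2). Solving for $k$ gives a smaller sample size than [6, Corollary 3.2].

**Corollary 3.3.** *For $\tau>1$ and $\delta_0\in(0,1)$, we have $\delta(B,\tau)\le\delta_0$ whenever*
$$k\ge\frac{2\ln(1/\delta_0)}{\rho\,(2\ln\tau-1+\tau^{-2})}.$$

### 3.2. Comparison with rank one

Lemma 3.1 limits the spread of $X$ from above. To prove (2.1) we pair it with a lower bound on the spread that involves the same number $\nu$.

Let $S_j=\sum_{i\le j}(P_{ii}-\mu)$. For convex $\Phi$, the quantity $\mathbb E\,\Phi(X-\mu)$ is a symmetric convex function of $\lambda$. It cannot increase when we replace the first $s$ weights by their average and the remaining weights by theirs. Since $S_n=0$, this gives
$$\mathbb E\,\Phi(X-\mu)\ge\mathbb E\,\Phi(S_s/\nu).\tag{3.6}$$

For an interval $I=[a,b]$ with $0\le a<\mu<b$, put
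$$p_0=\operatorname{Prob}\{Y\in I\},\qquad A=\min\{V(a),V(b)\},\qquad \bar V=\mathbb E\{V(Y)\mid Y\in I\}.$$
The convex function
$$\zeta(x)=\max\Big\{\frac{\mu-x}{\mu-a},\frac{x-\mu}{b-\mu}\Big\}$$
is at most $1$ exactly on $I$. By (2.4),
$$G:=\mathbb E\{\zeta(Y);Y\notin I\}=\gamma_1\Big(\frac{e^{-V(a)}}{\mu-a}+\frac{e^{-V(b)}}{b-\mu}\Big).$$
The next lemma lists what a counterexample would have to satisfy.

**Lemma 3.4.** *Suppose that $\bar V\le A$ and $\operatorname{Prob}\{X\in I\}<p_0$. Then*
$$\theta:=\nu g(\mu)/\gamma_1<e^{(\nu-1)\bar V},\tag{3.7}$$
$$\mathbb E\max\{\zeta(X),1\}<p_0+\frac G\nu e^{-(\nu-1)(A-\bar V)},\tag{3.8}$$
$$2\le s\le\nu<\mathbb E\{\zeta(Y)\mid Y\notin I\}.\tag{3.9}$$

*Proof.* By (3.2) with $\kappa=\nu$, (2.4), and Jensen's inequality,
$$p_0>\operatorname{Prob}\{X\in I\}\ge\theta\,\mathbb E\{e^{-(\nu-1)V(Y)};Y\in I\}\ge\theta p_0e^{-(\nu-1)\bar V}.$$
This is (3.7). Next,
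$$\mathbb E\max\{\zeta(X),1\}=\operatorname{Prob}\{X\in I\}+\frac{g(a)}{\mu-a}+\frac{g(b)}{b-\mu}<p_0+\frac{\theta G}\nu e^{-(\nu-1)A},$$
which gives (3.8). In particular, the left side of (3.8) is less than $p_0+G/\nu$. It is also at least $1$, so $\nu<G/(1-p_0)$.

If $s=1$, then $S_s$ is distributed as $Y-\mu$, and (3.6) yields
$$\mathbb E\max\{\zeta(X),1\}\ge\mathbb E\max\{\zeta(Y)/\nu,1\}\ge p_0+G/\nu.$$
This is impossible, so $s\ge2$. Together with (3.1), this proves (3.9). ∎

**Theorem 3.5.** *Let $1\le k<n$ and $0\le a<\mu<b$. If $V(a)\ge1$ and $V(b)\ge1$, then*
$$\operatorname{Prob}\{a\le X\le b\}\ge\operatorname{Prob}\{a\le Y\le b\}.$$
*In particular, (2.1) holds whenever $V(\mu/\tau^2)\ge1$.*

*Proof.* Proposition 2.2(b), applied on each side of $\mu$, gives $\bar V\le1\le A$ and $\mathbb E\{\zeta(Y)\mid Y\notin I\}\le2$. Thus (3.9) cannot hold. The last claim follows from (2.3). ∎

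The choices $a=0$ and $b=1$ are allowed, so Theorem 3.5 also compares each tail separately. By (2.3), the condition $V(\mu/\tau^2)\ge1$ holds if $\tau\ge5$, if $\tau\ge3$ and $k\ge2$, or if $\tau\ge2$ and $k\ge4$.

### 3.3. Arbitrary tolerances

Short intervals require finer estimates. These involve only the beta distribution.

**Lemma 3.6.** *Let $k\le n-14$, $t>1$, $a=\mu/t$, and $b=\mu t$, so that $A=V(a)$. Define $w>0$ by*
$$w^2=\frac{\alpha(t-1)^2}{(1-\mu)t}.$$

*(a) We have $\bar V\le A$.*

*(b) If $w\le1$, then $\bar V\le w^2/5$.*

*(c) If $w^2\le1/13$, then $V(b)-V(a)\le13(A-\bar V)$.*

*(d) If $2\le\nu<\mathbb E\{\zeta(Y)\mid Y\notin I\}$, then $(\nu-1)w^2<1$.*

*Proof.* We have $\beta\ge7$. Regard all quantities as functions of $h=\ln t$. Since $w$ is proportional to $\sinh(h/2)$, the ratio $w/h$ increases. Put $u=w^2/\beta$ and $\epsilon=\sqrt{\mu/\beta}<0.38$. Direct calculation gives
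$$(1-a)(1-b)=(1-\mu)^2(1-u),\qquad \sqrt b-\sqrt a=(1-\mu)\sqrt u,\tag{3.10}$$
$$\epsilon w=\frac{\mu(t-1)}{(1-\mu)\sqrt t}\ge\max\Big\{\frac{\mu-a}{1-\mu},\frac{\alpha h}\beta\Big\}.\tag{3.11}$$
Thus $b<1$ exactly when $u<1$. In that case put
$$\ell=\ln\frac{1-a}{1-b},\qquad D=V(b)-V(a)=\beta\ell-2\alpha h\ge0 .$$
Let $q(y)$ be the density of $\ln(Y/\mu)$. It is proportional to $x^\alpha(1-x)^{\beta-1}$ at $x=\mu e^y<1$. For $u<1$,
$$V(a)+V(b)=-\beta\ln(1-u),\qquad q(\pm h)=q(0)(1-u)^{(\beta-1)/2}e^{\pm(\ell-D)/2}.\tag{3.12}$$

*Step 1: $q(h)+q(-h)$ is nonincreasing.* The density $q$ is unimodal with mode at $e^y=N/(N-1)$. The claim is therefore clear for $t\ge N/(N-1)$.

For smaller $t$ and $x\in[a,b]$, we have $\mu\le xN/(N-1)$. Hence
$$0\le\alpha-(N-1)x\le\Big(2+\frac1{N-1}\Big)x\le\frac{13}6x.$$
Since $(13/6)^2<6\le\beta-1$,
$$\frac{q''}q=\frac{(\alpha-(N-1)x)^2-(\beta-1)x}{(1-x)^2}\le0\quad\text{on }[-h,h].$$
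So $q'(h)\le q'(-h)$, as required.

*Step 2: proof of (b).* Let $w\le1$, so $u\le1/7$. By (3.10),
$$\ell^2\le4\sinh^2(\ell/2)=\frac{(b-a)^2}{(1-a)(1-b)}\le\frac{4u}{1-u}\le\frac23w^2 .$$
Also,
$$V(a)+V(b)\le w^2\Big(1+\frac u{2(1-u)}\Big)\le\frac{13}{12}w^2.\tag{3.13}$$
By (3.12), the conditional mean of $V(Y)$ given $|\ln(Y/\mu)|=h$ is
$$\frac{V(a)+V(b)}2+\frac D2\tanh\frac{\ell-D}2\le\frac{13}{24}w^2+\frac{\ell^2}{16}\le\frac7{12}w^2 .$$
Apply this at each $y\in(0,h]$ and use $w(y)\le w(h)y/h$. By Step 1, the conditional mean of $\ln^2(Y/\mu)$ given $Y\in I$ is at most $h^2/3$. Hence $\bar V\le7w^2/36\le w^2/5$.

*Step 3: proof of (a) for $w\le1$, and of (c).* The derivative $A'(h)=N(\mu-a)/(1-a)$ is increasing and concave in $h$, and it vanishes at $0$. Consequently
$$A\ge\frac{hA'}2=\frac{Mw^2}2,\qquad M:=\frac h{t-1}\cdot\frac{1-\mu}{1-a}\ge\frac h{(t-1)(1+\epsilon w)}.\tag{3.14}$$
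Both factors in the definition of $M$ decrease with $h$.

Let $h_1$ be the point where $w=1$. There $(t-1)^2/t\le2/k$, and we distinguish two cases.

- If $k\le4$, then $t\le2+\sqrt3$ and $\mu\le2/9$. So $h/(t-1)>0.48$ and $\epsilon<0.18$.
- If $k\ge5$, then $t<2$. So $h/(t-1)>0.69$, while $\epsilon<0.38$.

In both cases
$$M(h_1)\ge\max\{2/5,\ e^\epsilon/3\}.\tag{3.15}$$
Thus $A\ge w^2/5\ge\bar V$ for $w\le1$.

If $w^2\le1/13$, then $t<3/2$, $h/(t-1)>4/5$, and $\epsilon w<1/5$. So (3.14) gives $A\ge w^2/3$. By (3.13) and (b), $D\le5w^2/12$ and $A-\bar V\ge2w^2/15$. This proves (c).

*Step 4: proof of (a) for $w\ge1$.* Let
$$\Theta(h)=p_0(A-\bar V)=\int_{-h}^h\big(A(h)-V(\mu e^y)\big)q(y)\,dy.$$
We know that $\Theta(h_1)\ge0$, so it suffices to show that $\Theta'=A'p_0-Dq(h)\ge0$ for $h\ge h_1$. The second term is absent when $b\ge1$.

The first term increases with $h$. For $0\le y\le h_1$, (3.12) and Bernoulli's inequality give
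$$q(y)+q(-y)\ge2q(0)\Big(1-\frac{w(y)^2}2\Big)\ge2q(0)\Big(1-\frac{y^2}{2h_1^2}\Big).$$
Hence $p_0(h_1)\ge\frac53h_1q(0)$. By (3.14) and (3.15), $A'p_0\ge\frac59e^\epsilon q(0)$ for $h\ge h_1$.

For the second term, note that $(\ell-D)/2=\alpha h/\beta-(\beta-1)D/(2\beta)$. Using (3.11), (3.12), and $De^{-cD}\le1/(ec)$, we get
$$\frac{Dq(h)}{q(0)}\le\frac{2\beta}{e(\beta-1)}\Big(1-\frac{w^2}\beta\Big)^{(\beta-1)/2}e^{\epsilon w}.$$
For $w\ge1$, the logarithmic derivative in $w$ of the right side is at most $\epsilon-1<0$. The right side is therefore at most its value at $w=1$, which is
$$\frac2e\Big(1-\frac1\beta\Big)^{(\beta-3)/2}e^\epsilon\le2e^{-9/7}e^\epsilon<0.553\,e^\epsilon<\frac59e^\epsilon .$$
This proves (a).

*Step 5: proof of (d).* We adapt Birnbaum's argument for the Mills ratio [1]. On one of the two tails, $z=\mathbb E\{\zeta(Y)\mid\text{tail}\}$ exceeds $\nu$. Let $x\in\{a,b\}$ be the endpoint of that tail, and let $\bar y=\mu+z(x-\mu)$ be the conditional mean of $Y$ on it. Integration by parts using (2.4) gives
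$$N\,\mathbb E\{(Y-\mu)(Y-x)\mid\text{tail}\}=\mathbb E\{Y(1-Y)\mid\text{tail}\}.$$
Jensen's inequality on both sides yields $Nz(z-1)(x-\mu)^2\le\bar y(1-\bar y)$. We divide this by $\mu(1-\mu)$.

If $x=b$, we obtain $z(z-1)tw^2\le1+z(t-1)\le zt$, so $(z-1)w^2\le1$.

If $x=a$, then $\bar y\le\mu/t$, and (3.11) gives $z(z-1)w^2\le1+z\epsilon w$. As $z>2$, it follows that $w^2<(z-1)w^2\le(1+w)/2$. Hence $w<1$, and again $(z-1)w^2\le1$.

Since $\nu<z$, this proves (d). ∎

**Theorem 3.7.** *If $k\le n-14$, then (2.1) holds for every $B$ and every $\tau>1$.*

*Proof.* Suppose that (2.1) fails, and take $t=\tau^2$. By Lemma 3.6(a), Lemma 3.4 applies. Then (3.9) and Lemma 3.6(d) give $2\le s\le\nu$ and $(\nu-1)w^2<1$. In particular $w<1$. From (3.7) and Lemma 3.6(b),
$$\theta<e^{1/5}<1.23.\tag{3.16}$$

*Case $s\le n-2$.* Let $j=\min\{s,n-s\}\ge2$. The variable $S_{n-s}$ is distributed as $-S_s$, and both have mean zero. So (3.6) gives $\nu g(\mu)\ge\mathbb E(S_j)_+$.

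Apply Lemma 3.1 with $\kappa=j$ to a matrix with $j$ equal nonzero singular values. For that matrix $X=\mu+S_j/j$, and we denote its function $g$ by $g_j$. Then
$$\frac{\operatorname{Var}S_j}{j^2}=\int_0^1g_j\le g_j(\mu)\int_0^1e^{-jV}=\frac{\mathbb E(S_j)_+}j\cdot\frac{\operatorname{Var}Y_j}{\gamma_j}.$$
The $P_{ii}$ are exchangeable with constant sum, so $\operatorname{Var}S_j=\frac{j(n-j)}{n-1}\operatorname{Var}Y$. Proposition 2.2(a) gives $\gamma_j\ge\gamma_1/\sqrt j$. Therefore
$$\theta\ge\frac{(n-j)(jn+2)}{\sqrt j\,(n-1)(n+2)}.$$

Recall that $n\ge15$. For $j=2$, the right side is at least $\sqrt2\cdot\frac{13}{14}\cdot\frac{16}{17}>1.23$. For $3\le j\le n/2$, it exceeds $\frac n{n+2}\cdot\frac{\sqrt j(n-j)}{n-1}$, which is concave in $j$. The values of this function at $j=3$ and $j=n/2$ are at least
$$\tfrac{15}{17}\cdot\tfrac{12}{14}\sqrt3>1.3\qquad\text{and}\qquad\tfrac{15}{32}\sqrt{15/2}>1.28 .$$
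This contradicts (3.16).

*Case $s=n-1$.* Now $\nu\ge14$, so $w^2<1/13$. Lemma 3.6(c) gives $D=V(b)-V(a)\le(\nu-1)(A-\bar V)$. Since $S_{n-1}$ is distributed as $\mu-Y$, (3.6) yields
$$\mathbb E\max\{\zeta(X),1\}\ge p_0+\frac{\gamma_1}\nu\Big(\frac{e^{-V(b)}}{\mu-a}+\frac{e^{-V(a)}}{b-\mu}\Big)\ge p_0+\frac G\nu e^{-D}.$$
This contradicts (3.8). ∎

### 3.4. A combined bound

The rank-one bound is the stronger one when $\rho$ is near $1$, while Theorem 3.2 is stronger for large $\rho$. We collect them in one statement.

**Theorem 3.8.** *Let $B\in\mathbb R^{m\times n}$ have stable rank $\rho$, and let $1\le k<n$ and $\tau>1$. Put $a=k/(n\tau^2)$ and $b=k\tau^2/n$. Then*
$$\delta(B,\tau)\le\min\Bigg\{e^{-\rho V(a)},\ \sqrt{\frac{1-k/n}{\pi k\rho}}\;\frac{\tau^2e^{-\rho V(a)}+e^{-\rho V(b)}}{\tau^2-1}\Bigg\}.\tag{3.17}$$
*If $k\le n-14$, or $V(a)\ge1$, or $k(1-\tau^{-2})\ge9$, then also*
$$\operatorname{Prob}\Big\{\frac{\|B\|_F}\tau\le\eta_k(B)\le\tau\|B\|_F\Big\}\ge\mathcal I\Big(\frac{k\tau^2}n\Big)-\mathcal I\Big(\frac k{n\tau^2}\Big),\tag{3.18}$$
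*with equality when $B$ has rank one.*

*Proof.* Theorem 3.2 and Proposition 2.2(a) give (3.17). Theorems 3.7 and 3.5 give (3.18) under the first two conditions.

Under the third condition we may assume $n-k\le13$, that is, $\beta\le13/2$. With $x=\alpha(1-\tau^{-2})\ge9/2$,
$$V(a)\ge x-\beta\ln(1+x/\beta)\ge\tfrac92-\tfrac{13}2\ln\tfrac{22}{13}>1.$$
So the second condition holds. ∎

The order $\tau^{-k\rho}$ in (3.17) cannot be improved for integers $\rho\le n-k$. To see this, take $\rho$ equal nonzero singular values. The leading $\rho\times k$ block of a uniformly random orthonormal frame has a continuous positive density near zero. Hence $\operatorname{Prob}\{X<a\}$ is of exact order $a^{k\rho/2}$ as $a\to0$.

The Gaussian estimator is a limiting case. If we append zero columns to $B$ and let $n\to\infty$, then $\eta_k(B)$ converges in distribution to $\psi_k(B)$. Theorem 3.8 thus applies to $\psi_k$ with $k/n$ replaced by $0$ under the square root, $V(\mu t)$ by $\frac k2(t-1-\ln t)$, and $\mathcal I(\mu t)$ by $\operatorname{Prob}\{\chi_k^2\le kt\}$.

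## 4. Numerical illustration

Table 4.1 evaluates the bounds for $n=100$ and $k=2$, where $\mathcal I(x)=1-(1-x)^{49}$ on $[0,1]$. The entries are rounded values of the formulas; no simulation is involved. For $\rho=1$, the entries from Theorem 3.8 are exact, and they bound the failure probability for every matrix with 100 columns.

**Table 4.1.** *Bounds on the failure probability from Theorem 3.8 (for $\eta_2$) and from (2.2) (for $\psi_2$).*

| $\rho$ | Bound | $\tau=2$ | $\tau=3$ | $\tau=5$ | $\tau=10$ |
|---|---|---|---|---|---|
| 1 | Theorem 3.8 | 0.235 | 0.103 | 0.0385 | 0.00975 |
| 1 | (2.2) | 0.589 | 0.123 | 0.0392 | 0.00995 |
| 4 | Theorem 3.8 | 0.020 | 0.0011 | $2.4\cdot10^{-5}$ | $1.0\cdot10^{-7}$ |
| 4 | (2.2) | 0.343 | 0.206 | 0.148 | 0.0392 |
| 25 | Theorem 3.8 | $1.1\cdot10^{-8}$ | $4.5\cdot10^{-16}$ | $1.9\cdot10^{-26}$ | $3.5\cdot10^{-41}$ |
| 25 | (2.2) | $8.8\cdot10^{-4}$ | $5.1\cdot10^{-5}$ | $9.9\cdot10^{-6}$ | $4.8\cdot10^{-6}$ |

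## 5. Conclusion

When $k\le n-14$, the rank-one probabilities of [7] are the exact worst-case guarantees for the GKL estimator at every tolerance. Theorem 3.8 improves on them further when a lower bound on the stable rank is known.

We have not proved (2.1) in the remaining range, where $k\ge n-13$, $k(1-\tau^{-2})<9$, and $V(\mu/\tau^2)<1$ all hold. For each fixed $\tau>1$ this range contains finitely many pairs $(n,k)$, and for $\tau\ge5$ it is empty. Within it, at most 13 further products determine $\|B\|_F$ exactly.
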